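# Global Optimality in Safe Bayesian Optimization: A Sharp Threshold in the Number of Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Safe Bayesian optimization tunes parameters without violating unknown constraints. Its guarantees have two well-known limits. They compare only against parameters that are safely reachable from an initial guess, and their cost grows exponentially with the number $d$ of parameters. We show that, under standard Gaussian process priors, both limits are governed by the number $q$ of constraints.

For the squared exponential kernel there is a sharp transition at $q/d=1$. Below it the entire feasible set is connected with overwhelming probability, so the safely reachable optimum is the global optimum, for every initial guess, objective and context. Just above it the feasible set has exponentially many components. For a class of kernels that includes Matérn-3/2, the global optimum is safely reachable when $q\le cd$, and the initial guess is enclosed when $q\ge Cd$.

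When $q\le cd$, we also give an algorithm that makes Thompson sampling safe with a polynomial number of extra experiments per round. Its regret against the global optimum does not involve the information capacity of the constraints.

## 1 Introduction

A safe optimizer starts from parameters known to be safe and moves only as far as its measurements justify. SafeOpt (Sui et al., 2015) and its extension to several constraints, SafeOpt-MC (Berkenkamp et al., 2016), do this with Gaussian process (GP) models. They provably find the best parameters in the region that can be reached in this way.

That guarantee does not say how good the region is. Unsafe parameters may separate it from the global optimum, and every further constraint adds obstacles. The guarantee also becomes very expensive as the number of parameters grows, and Berkenkamp et al. leave the high-dimensional case open. We study both issues when the constraints are drawn from the GP prior, and find that a surplus of parameters over constraints lets the optimizer steer around the obstacles.

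**Related work.** Prajapat et al. (2024) removed the size of the discretization from the analysis of SafeOpt. Bottero et al. (2024) and Hübotter et al. (2024) define reachable sets through the GP alone. These results still compare against a reachable set, and their bounds involve the information capacity of the constraints.

Known global guarantees need more structure. Examples are backup policies that can interrupt an experiment (Baumann et al., 2021; Sukhija et al., 2023), monotonicity (Losalka and Scarlett, 2023), and an initial safe set rich enough to estimate the constraint everywhere (Amani et al., 2020). Methods for high dimensions (Kirschner et al., 2019; Usmanova et al., 2024) give no global guarantee under nonconvex safety constraints. Jing et al. (2026) analyze a local method for constrained optimization under GP priors.

Our geometric argument builds on the theory of random fields. There it is well known that local extrema at typical levels are very rare in high dimension, because the Hessian is a random matrix (Fyodorov, 2004; Bray and Dean, 2007; Auffinger et al., 2013). Subag (2021) uses this curvature for optimization.

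The closest results concern random *equations*. Gayet and Welschinger (2015) bound the expected Betti numbers of their solution sets through random matrices whose size is the dimension minus the number of equations. Kent-Dobias (2024) computes mean Euler characteristics by methods of statistical physics. The idea that about $d$ contacts are needed to pin a point is familiar from jamming (Franz and Parisi, 2016). We need a different statement, namely that a system of many *inequalities* has exactly one component with high probability.

**Our contributions.** We locate the connectivity threshold for the squared exponential kernel, including the order of its second term on large domains (Theorem 1). For general kernels we show that the critical number of constraints is linear in $d$ (Theorem 2). We then give a safe algorithm with polynomial overhead and a global guarantee (Theorem 3). Finally, we show that one safe parameter in one context connects to the feasible parameters of all contexts (Theorem 4).

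Section 2 states the problem and Section 3 gives background. Section 4 contains the algorithm and the results, and Section 5 concludes. The theorems are proved in Section 6.

## 2 Problem Statement

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $B(x,r)$ for a closed ball. The domain is $\mathcal A=B(0,R)\subset\mathbb R^d$ with $R\ge2$, measured in kernel lengthscales. The goal is to solve
$$\max_{a\in\mathcal A}f(a)\quad\text{subject to}\quad g_i(a)\ge0,\quad i=1,\dots,q,$$
while evaluating only feasible parameters. An experiment at $a$ returns $f(a)$ and every $g_i(a)$, each with independent $\mathcal N(0,\sigma^2)$ noise.

**Assumption 1.** We have $g_i=m_i+u_i$, where the $m_i\ge0$ are constants and the $u_i$ are independent zero-mean GPs on $\mathbb R^d$ with kernel
$$k(a,a')=\psi(|a-a'|),\qquad \psi(x)=\mathbb E\,e^{-Vx^2/2}.$$
Here $V$ is a positive random variable with $\mathbb EV=1$ and $\mathbb EV^{1+\alpha}<\infty$ for some $\alpha\in(0,1]$.

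The squared exponential (SE) kernel has $V=1$, and the rational quadratic kernel has a gamma distributed $V$. Both allow $\alpha=1$. The Matérn kernel with smoothness $\nu>1$ has an inverse gamma distributed $V$ and allows every $\alpha\le 1$ with $\alpha<\nu-1$. This covers the choice $\nu=3/2$ in the experiments of Berkenkamp et al.

The feasible set with margin $t$ is
$$F_t=\{a\in\mathcal A: g_i(a)\ge t\text{ for all }i\}.$$
To model a known safe starting point, the *seed*, we fix $a_0\in\mathcal A$ and write $\mathbb P_t=\mathbb P(\,\cdot\mid a_0\in F_t)$. A standard normal variable exceeds 1 with probability greater than $e^{-2}$, so
$$\mathbb P_t\le e^{2q}\,\mathbb P\qquad\text{for }t\le1.\tag{1}$$
Throughout, $c$ and $C$ are positive constants that depend only on $\psi$ and $\alpha$. They may change between occurrences.

## 3 Background

### 3.1 Derivatives of Gaussian Processes

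Let $u=(u_1,\dots,u_q)$, with Jacobian $Du$. At a fixed point, $u(a)$ and $Du(a)$ have independent standard normal entries. The covariance of $\nabla u_i(a)$ and $\nabla u_i(a+x)$ is $\mathbb E[V(I-Vxx^{\mathsf T})e^{-V|x|^2/2}]$. Since $1-e^{-y/2}+ye^{-y/2}\le2y^\alpha$ for $y\ge0$, every unit vector $v$ satisfies
$$\mathbb E\big(v\cdot(\nabla u_i(a+x)-\nabla u_i(a))\big)^2\le C|x|^{2\alpha}.\tag{2}$$
In particular, the sample paths are continuously differentiable.

For the SE kernel the sample paths are smooth. Differentiating the kernel shows that
$$W_i(a):=\nabla^2u_i(a)+u_i(a)I\tag{3}$$
is independent of $u(a)$ and $Du(a)$, and that it belongs to the Gaussian orthogonal ensemble (GOE). That is, it is a symmetric matrix with density proportional to $\exp(-\|W\|_F^2/4)$. The restriction of its quadratic form to a fixed subspace is again GOE.

### 3.2 Bayesian Optimization

Suppose that $f$ has a GP prior with variance at most 1. Let $\mu_n$ and $\sigma_n^2$ be the posterior mean and variance after $n$ measurements. The information capacity $\gamma_N$ is the largest mutual information between $f$ and $N$ measurements. Every sequence of evaluations satisfies
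$$\sum_{n=1}^N\sigma_{n-1}^2(a_n)\le \frac{C_1\gamma_N}{4},\qquad C_1=\frac{8}{\log(1+\sigma^{-2})}\tag{4}$$
(Srinivas et al., 2012, Lemmas 5.3 and 5.4).

### 3.3 Safe Bayesian Optimization

Let $L$ be a Lipschitz constant of the $g_i$, and let $\mathcal A'\subseteq\mathcal A$ contain $a_0$. Berkenkamp et al. (2016) define
$$\mathcal R_\epsilon(S)=S\cup\bigcap_{i=1}^q\{a\in\mathcal A':\ g_i(a')-\epsilon-L|a-a'|\ge0\text{ for some }a'\in S\}.$$
Their *baseline* $\bar{\mathcal R}_\epsilon$ is the union of the iterates of this operator, started from $\{a_0\}$. Let $f^*_\epsilon$ be the supremum of $f$ over the baseline. For finite $\mathcal A'$ and valid confidence intervals, their Theorem 1 states that SafeOpt-MC is safe and attains $f_\epsilon^*-\epsilon$ after finitely many experiments.

## 4 Global Safe Optimization

Whether the baseline is global is a question about connectivity.

**Lemma 1.** *Let $a_0\in F_{2\epsilon}$ and $\zeta=\epsilon/(4L)$. Suppose that every point of $\mathcal A$ is within $\zeta$ of $\mathcal A'$. Then $\bar{\mathcal R}_\epsilon$ contains every point of $\mathcal A'$ within $\zeta$ of the component of $a_0$ in $F_{2\epsilon}$.*

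*Proof.* Any two points of a connected set are joined by a finite chain in that set with steps of length at most $\zeta$. Move each point of the chain by at most $\zeta$ into $\mathcal A'$. The new points satisfy $g_i\ge7\epsilon/4$, and the new steps have length at most $3\epsilon/(4L)$. Hence $\mathcal R_\epsilon$ leads from each point to the next. ∎

Exploring a large baseline is expensive. Consider the SE kernel with $R\ge\sqrt d$. The domain contains $2^d$ points whose pairwise correlations are at most $e^{-d/8}$. The information capacity of a constraint is therefore linear in the number of measurements up to $e^{d/8}/2$, and bounds that rely on its sublinearity are exponential in $d$. An efficient method has to avoid learning the constraints everywhere.

### 4.1 The Algorithm

Our algorithm chooses targets by Thompson sampling, ignoring the constraints. It then travels from the seed towards each target while holding the vector $g$ nearly constant. To do so, it moves in the null space of an estimated Jacobian and corrects the drift by feedback. This is the classical null-space method for redundant manipulators (Liégeois, 1977).

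Fix a number of rounds $N$, a failure probability $\delta\in(0,1)$ and a seed margin $t\in(0,1]$. Let $r$ and $c_0$ be the constants of Lemma 6 below, and let $C_0$ be a sufficiently large constant. Set
$$\ell=\log\frac{dRN}{t\delta},\qquad \rho=C_0\sqrt{\frac{q+\ell}{d}},\qquad h=c_0t\,(d\log d)^{-1/(2\alpha)},\qquad J=\lceil d/t\rceil .$$
Each call $\hat g(a)$ averages $\lceil C_0\sigma^2(q+\ell)/h^2\rceil$ new measurements of $g(a)$. Let $\mathcal Y$ be a $\rho$-net of $B(0,R-2\rho)$ with at most $(3R/\rho)^d$ points. We write $A^+$ for the pseudoinverse of $A$.

**Algorithm 1.** For $n=1,\dots,N$:

1. Draw $\tilde f_n$ from the posterior of $f$, and let $y_n$ maximize it over $\mathcal Y$.
2. Set $a_n=\mathrm{Track}(y_n)$.
3. Measure $f(a_n)$ once, and update the posterior with this measurement only.

**Track**$(y)$. Set $b=a_0$ and $\bar g=\hat g(a_0)$. Divide the segment from $a_0$ to $y$ into $\lceil2R/r\rceil$ equal legs. For each leg, with end point $x'$:

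1. Form the matrix $\hat A$ with columns $(\hat g(b+he_j)-\hat g(b))/h$, for $j=1,\dots,d$.
2. Set $v=(I-\hat A^+\hat A)(x'-b)/J$.
3. Repeat $J$ times: $\;b\leftarrow b+v-\hat A^+(\hat g(b)-\bar g)$.

Return $b$. If a point outside $\mathcal A$ is ever generated, stop and return $a_0$.

### 4.2 Theoretical Results

We first describe the feasible set for the SE kernel.

**Theorem 1.** *Let $k$ be the SE kernel and let $s=d-q$.*

*(i) Connectivity. Suppose that $s\ge C\sqrt{d\log(dR)}$ and $R^2/\log R\ge Cd/s$. With probability at least $1-R^{-d}$, the set $F_t$ is nonempty and connected for every $t\le\frac18\sqrt{s/q}$.*

*(ii) Fragmentation. Suppose that $m_i=0$ for all $i$, $q\le2d$ and $R\le e^d$. Suppose also that either*

- *(A) $q\ge(1+\eta)d$ for a fixed $\eta>0$, and $R\ge\log^2d$; or*
- *(B) $q\ge d-c\sqrt{d\log R}$ and $R\ge d^{C}$.*

*With probability tending to 1 as $d\to\infty$, the set $F_0$ has at least $R^{d/2}$ components that contain strictly feasible points.*

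*Proof idea.* There are always $s$ directions in which no constraint changes to first order. Every nonzero nonnegative combination of violated constraints curves upwards in several of them. At a given point this fails with probability $e^{-cs^2}$, which is small enough for a union bound over the domain. A penalty for infeasibility then has neither local minima nor mountain passes at positive levels. See Sections 6.2 and 6.3.

Thus, for $\log^2d\le R\le e^{o(d)}$, the transition occurs at $q/d=1$. For large polynomial $R$, the surplus of parameters needed for connectivity is of order exactly $\sqrt{d\log R}$. Part (i) concerns the whole feasible set, so the seed and the objective may be chosen adversarially after the constraints are drawn.

The next result covers every kernel in Assumption 1, including kernels whose sample paths have no second derivatives.

**Theorem 2.** *Let $t\in[0,1]$.*

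*(i) Reachability. Let $q\le cd$ and $R\le e^{cd}$. Let $f$ be continuous, and either fixed or independent of $g$. With $\mathbb P_t$-probability at least $1-e^{-cd}$, a global maximizer of $f$ over $F_t$ is joined to $a_0$ by a path in $F_t$.*

*(ii) Enclosure. Let $q\ge Cd$ and $m_i=0$ for all $i$. With $\mathbb P_t$-probability at least $1-e^{-cq}$, no point with $1\le|a-a_0|\le3$ is feasible, and $\bar{\mathcal R}_\epsilon\subseteq B(a_0,1)$ for all $\epsilon\ge0$.*

*Proof idea.* Near a fixed point, the Jacobian has singular values of order $\sqrt d$, whereas $|u|$ is of order $\sqrt q$. A small displacement can therefore repair all constraints at once. We also show that the constrained optimum lies near one of a short list of points determined by $f$ alone. See Section 6.4.

Combining these theorems with Lemma 1 gives the following.

**Corollary 1.** *In the setting of Lemma 1, let $f$ also be $L$-Lipschitz. If the conclusion of Theorem 1(i) or Theorem 2(i) holds for $t=2\epsilon$, then*
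$$f_\epsilon^*\ \ge\ \max_{a\in F_{2\epsilon}}f(a)-\epsilon/4 .$$

In these regimes, SafeOpt-MC is therefore a global optimizer without any modification. Algorithm 1 removes the exponential cost of learning the constraints.

**Theorem 3.** *Let $|a_0|\le R-1$ and $q+\ell\le cd$. Let $f$ be a zero-mean GP that is independent of $g$ and has variance at most 1. Let $\gamma_N$ be its information capacity, and let $L_f$ be its Lipschitz constant on $\mathcal A$, with $\mathbb EL_f<\infty$. Under $\mathbb P_t$, Algorithm 1 has the following properties.*

1. *Safety: with probability at least $1-\delta$, every experiment satisfies every constraint.*
2. *Cost: each round uses at most $C(1+\sigma^2)\,R\,(q+\ell)\,d\,(d\log d)^{1/\alpha}/t^3$ experiments.*
3. *Optimality:*
$$\mathbb E\Big[\max_{a\in\mathcal A}f(a)-\frac1N\sum_{n=1}^Nf(a_n)\Big]\le\sqrt{\frac{C_1\gamma_N\,d\log(dR)}{N}}+5\rho\,\mathbb EL_f .$$

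*Proof idea.* Track succeeds for any target that is independent of $g$. The targets are chosen adaptively, but Thompson sampling makes each of them marginally independent of $g$. See Section 6.5.

The comparison is with the *unconstrained* maximum, which is at least the constrained one. The first term is the usual bound for Thompson sampling without constraints (Russo and Van Roy, 2014), and it involves only the kernel of the objective. The second term pays for moving a target into the feasible set. For the SE kernel and fixed $t$ and $\sigma$, the cost per round is $\tilde O(Rqd^2)$.

For example, let $R=\sqrt d$ and $f(a)=d^{-1}\sum_jf_j(a^{(j)})$, where the $f_j$ are independent one-dimensional SE processes. The expected maximum is at least a constant, and $\mathbb EL_f\le C\sqrt{\log(d)/d}$. Moreover, $\gamma_N$ is polynomial in $d$ and $\log N$ (Srinivas et al., 2012; Krause and Ong, 2011). Polynomially many safe experiments then give an expected error that tends to zero as $d$ grows. This holds with $cd$ nonconvex constraints, each of which depends on all the parameters.

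#### 4.2.1 Contexts

Now let the constraints also depend on a context $z$ in a ball $\mathcal Z\subset\mathbb R^p$ of radius at most $R$, where $p\le d$. We use the product of SE kernels on $a$ and $z$, and write $F_t(z)$ for the feasible set in context $z$.

**Theorem 4.** *Under the conditions on $s$ and $R$ in Theorem 1(i), the following holds with probability at least $1-R^{-d}$. For every $z\in\mathcal Z$ and every $t\le\frac18\sqrt{s/q}$, the set $F_t(z)$ is nonempty and connected. The joint set $\{(a,z):a\in F_t(z)\}$ is connected as well.*

Berkenkamp et al. assume that safe parameters are known for each context that occurs. Suppose instead that the learner may choose the context, as in their experiment on flight speed. Applying Lemma 1 to the joint set shows that a single seed in a single context puts the optima of all contexts within safe reach.

### 4.3 Scope of the Assumptions

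The prior mean need not be constant. Add to $g$ any function with norm at most $B$ in the reproducing kernel Hilbert space of $u$. By the Cameron–Martin formula and the Cauchy–Schwarz inequality, an event of probability $\delta'$ then has probability at most $e^{B^2/2}\sqrt{\delta'}$.

This gives a smoothed version of Theorem 1(i). Take *any* constraint vector of norm $B_0>0$, and add a GP perturbation with pointwise standard deviation $B_0/\sqrt d$. Under the conditions of that theorem, its feasible set is connected with probability at least $1-(e/R)^{d/2}$. Theorem 1(i) also extends to correlated constraints, as noted at the end of Section 6.2.

We have not optimized the constants, and the results say nothing about problems with only a few parameters. Theorem 3 counts experiments and does not bound the computation needed to maximize a posterior sample.

## 5 Conclusion and Future Work

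Under GP priors, the ratio of constraints to parameters decides whether safe optimization is local or global. With enough parameters the global optimum is safely reachable, and it can be approached without learning the constraints everywhere.

Several questions remain open. We do not know the critical ratio for Matérn kernels, or whether the guarantee of Theorem 3 extends to all $q\le(1-\eta)d$. Box-shaped domains and constraints with strongly different lengthscales also need further work.

## 6 Proofs

### 6.1 Gaussian Tools

We use four standard facts.

**(G1) Concentration.** An $L$-Lipschitz function of a standard Gaussian vector exceeds its mean by $y$ with probability at most $e^{-y^2/(2L^2)}$. For $q\le d$, all singular values of a standard Gaussian $q\times d$ matrix lie within $\sqrt q+y$ of $\sqrt d$, except with probability $2e^{-y^2/2}$ (Davidson and Szarek, 2001).

**(G2) Suprema.** Let $X$ be a continuous zero-mean GP on a compact subset of $\mathbb R^n$ of diameter $\Delta$. Suppose that $\mathbb EX_x^2\le\bar\sigma^2$ and $\mathbb E(X_x-X_{x'})^2\le K^2|x-x'|^{2\alpha}$. With probability at least $1-e^{-y}$,
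$$\sup_x|X_x|\le C\bar\sigma\sqrt{n\log(2+K\Delta^\alpha/\bar\sigma)+y}.$$
This combines Dudley's bound with the Borell–TIS inequality (Adler and Taylor, 2007).

**(G3) Hypercontractivity.** Let $X$ and $Y$ be jointly Gaussian standard vectors with $\|\mathbb EXY^{\mathsf T}\|\le\kappa$. Then $\mathbb P(X\in S,\,Y\in S)\le\mathbb P(X\in S)^{2/(1+\kappa)}$ for every Borel set $S$ (Chen et al., 2015, Theorem 1).

**(G4) Comparison.** Let $(X_{ji})$ and $(Y_{ji})$ be zero-mean Gaussian arrays whose covariances agree within each row $j$. Suppose that $\mathbb EX_{ji}X_{j'i'}\ge\mathbb EY_{ji}Y_{j'i'}$ whenever $j\ne j'$. Then, for every $y$,
$$\mathbb P(\min_j\max_iY_{ji}\ge y)\le\mathbb P(\min_j\max_iX_{ji}\ge y)$$
(Gordon, 1985, Theorem 1.1).

### 6.2 Connectivity

We prove Theorem 4, which contains Theorem 1(i) as the case of a single context. Let $\mathcal X=B(0,R+1)\times\mathcal Z$. The Jacobian $Du$ and the matrices $W_i$ of (3) refer to derivatives in $a$. For $\lambda\in\mathbb R^q$ we write $W_\lambda=\sum_i\lambda_iW_i$.

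**Lemma 2.** *Let $q\le2d$ and $M=C\sqrt{d\log R}$. With probability at least $1-R^{-d}/2$, the following holds for every unit vector $\lambda$. The function $\lambda\cdot u$ and its derivatives of order at most 3, in unit directions of $\mathbb R^{d+p}$, are bounded in absolute value by $M$ on $\mathcal X$.*

*Proof.* The derivatives of each order form a GP indexed by the point, by $\lambda$ and by the directions. The index set has dimension at most $10d$ and diameter at most $CR$. The variances and the mean-square Lipschitz constant are bounded by absolute constants, because the spectral measure of the kernel is standard Gaussian. Apply (G2) with $y=d\log R+\log8$. ∎

The main step is to find upward curvature everywhere, for all combinations of constraints at once.

**Lemma 3.** *Let $s\ge C\sqrt{d\log(dR)}$. With probability at least $1-R^{-d}$, the bounds of Lemma 2 hold together with the following property. For every $x\in\mathcal X$ and every $\lambda\in\mathbb R^q$, there is a three-dimensional subspace of $\ker Du(x)$ on which*
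$$v^{\mathsf T}W_\lambda(x)v\ge\tfrac12\sqrt s\,|\lambda|\,|v|^2 .$$

*Proof.* We may assume that $|\lambda|=1$. First fix $x_0$ and a unit vector $\lambda_0$, and put $A_0=Du(x_0)$.

*Step 1: curvature at one point.* Given $A_0$, the restriction of $W_{\lambda_0}(x_0)$ to $\ker A_0$ is a GOE matrix of size $s$. Let $w_1,\dots,w_s$ be its eigenvalues, and set
$$S=\sum_j\min\{1,(w_j/\sqrt s-1)_+\}.$$
By Wigner's semicircle law, $\mathbb ES/s$ tends to $\frac1{2\pi}\int_1^2(y-1)\sqrt{4-y^2}\,dy>0.07$.

As in Guionnet and Zeitouni (2000), the Hoffman–Wielandt inequality shows that $S$ is $\sqrt2$-Lipschitz in the underlying standard Gaussian variables. By (G1), $S\ge s/20$ except with probability $e^{-cs^2}$. In that case there is a subspace $U\subseteq\ker A_0$ of dimension at least $s/20$ on which $v^{\mathsf T}W_{\lambda_0}(x_0)v\ge\sqrt s\,|v|^2$.

*Step 2: few small singular values.* We prove a crude form of an estimate of Szarek (1991). Let $n=\lceil s/40\rceil$, and suppose that at least $n$ of the $q$ singular values of $A_0$ are at most $1/d$. Then $|A_0^{\mathsf T}y|\le|y|/d$ on an $n$-dimensional subspace of $\mathbb R^q$.

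Take a basis matrix of this subspace, and choose a set $\mathcal I$ of $n$ coordinates whose minor has maximal absolute value. By Cramer's rule, the subspace has a basis that restricts to the standard basis on $\mathcal I$ and has all entries in $[-1,1]$. Hence each row of $A_0$ indexed by $\mathcal I$ lies within $d^{-1/2}$ of the span of the rows outside $\mathcal I$.

This span has codimension at least $s$. Given the rows outside $\mathcal I$, the $n$ events are independent, and each has probability at most $d^{-s/2}$. A union bound over $\mathcal I$ gives a total probability of at most $(d^{1-s/2})^n\le e^{-cs^2}$.

*Step 3: a net.* Put $\zeta=1/(100dM^2)$, and take $\zeta$-nets of $\mathcal X$ and of the unit sphere of $\mathbb R^q$. There are at most $e^{Cd\log(dR)}$ pairs $(x_0,\lambda_0)$. By the condition on $s$, the exceptional events of Steps 1 and 2 have total probability at most $R^{-d}/2$. Assume that none of them occurs and that the bounds of Lemma 2 hold.

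*Step 4: leaving the net.* Let $x$ and $\lambda$ be within $\zeta$ of net points $x_0$ and $\lambda_0$, and put $A=Du(x)$. Then
$$\|A-A_0\|\le M\zeta,\qquad\|W_\lambda(x)-W_{\lambda_0}(x_0)\|\le4M\zeta,\qquad\|W_\lambda(x)\|\le2M.$$
Let $P$ project onto the span of the left singular vectors of $A_0$ with singular value above $1/d$. Its corank is less than $n$. The matrix $PA$ maps onto the range of $P$, and $\|(PA)^+\|\le2d$.

For $v\in U$ put $Tv=v-(PA)^+PAv$. Then $PATv=0$. Since $A_0v=0$, we also have $|Tv-v|\le2dM\zeta|v|=|v|/(50M)$. Thus $T$ is injective, and
$$(Tv)^{\mathsf T}W_\lambda(x)\,Tv\ge(\sqrt s-1)|v|^2\ge\tfrac12\sqrt s\,|Tv|^2 .$$
Finally, $AT$ takes values in $\ker P$. It therefore vanishes on a subspace of $U$ of dimension at least $s/20-n\ge3$. The image of that subspace under $T$ has the required properties. ∎

The next lemma is a standard consequence of Morse theory. It turns curvature into connectivity.

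**Lemma 4.** *Let $E:\mathbb R^d\to[0,\infty)$ be twice continuously differentiable, let $b>0$, and let $\{E\le b+2\}$ be compact. Suppose that the Hessian has at least two negative eigenvalues at every critical point with $0<E\le b+2$. Then, for every component $X$ of $\{E<b\}$, the set $X\cap\{E=0\}$ is nonempty and connected.*

*Proof.* Since $E=b$ on the boundary of $X$, the function $E$ has a local minimum in $X$. By the hypothesis, its value there is 0.

Suppose that the compact set $X\cap\{E=0\}$ splits into two disjoint nonempty compact sets, containing points $x_1$ and $x_2$ respectively. Choose disjoint neighborhoods of the two sets. For small $\tau<\min\{1,b/3\}$, these neighborhoods cover $X\cap\{E\le3\tau\}$. So $x_1$ and $x_2$ lie in different components of $\{E\le3\tau\}$.

Approximate $E$ by a smooth Morse function $\tilde E$ with $|\tilde E-E|<\tau$ everywhere. If the approximation is close enough in $C^2$, then compactness implies that all critical points with $\tau\le\tilde E\le b+1$ have index at least 2.

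Choose regular values $\tau'\in(\tau,2\tau)$ and $b'\in(b+\tau,b+1)$. Up to homotopy, the compact set $\{\tilde E\le b'\}$ arises from $\{\tilde E\le\tau'\}$ by attaching cells of dimension at least 2 (Milnor, 1963, §3). Such cells do not join components. Since $X\subseteq\{\tilde E\le b'\}$, the points $x_1$ and $x_2$ are connected within $\{\tilde E\le\tau'\}\subseteq\{E\le3\tau\}$. This is a contradiction. ∎

*Proof of Theorems 1(i) and 4.* Work on the event of Lemma 3. The condition on $R$ gives $M/R\le\sqrt s/8$. Fix $z$ and $t\le\frac18\sqrt{s/q}$, and define
$$E(a)=\sum_{i=1}^q(t-g_i(a,z))_+^3+K(|a|^2-R^2)_+^3 .$$
Its zero set is $F_t(z)$. Put $b=1+\max_{\mathcal A}E$, which does not depend on $K$. Choose $K$ so large that $E>b+2$ whenever $|a|\ge R+1$.

Let $a$ be a critical point with $0<E(a)\le b+2$. Put $\lambda_i=3(t-g_i)_+^2$ and $\beta=6K(|a|^2-R^2)_+^2$. Criticality means that
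$$\sum_i\lambda_i\nabla u_i=\beta a .$$
If $\beta>0$ then $|a|>R$, so in all cases $\beta\le M|\lambda|/R\le\sqrt s\,|\lambda|/8$. In particular $\lambda\neq0$, since otherwise $E(a)=0$. Moreover, $\lambda_i>0$ implies $u_i<t-m_i\le t$. Hence $\lambda\cdot u\le t_+\sqrt q\,|\lambda|\le\sqrt s\,|\lambda|/8$.

Intersect the subspace from Lemma 3 with $a^\perp$. The result has dimension at least 2. For a unit vector $v$ in it, all terms of $v^{\mathsf T}\nabla^2E\,v$ that contain $v\cdot\nabla u_i$ or $v\cdot a$ vanish. By (3),
$$v^{\mathsf T}\nabla^2E\,v=-v^{\mathsf T}W_\lambda v+\lambda\cdot u+\beta\le-\tfrac14\sqrt s\,|\lambda|<0 .$$
Apply Lemma 4 to the component of $\{E<b\}$ that contains $\mathcal A$. It shows that $F_t(z)$ is nonempty and connected.

The joint set is compact and projects onto the connected set $\mathcal Z$ with connected fibers. It is therefore connected. ∎

**Note.** The proof also covers correlated constraints $g=m+Hu$ with an invertible matrix $H$. Apply Lemma 3 to $H^{\mathsf T}\lambda$, and use $\lambda\cdot Hu\le t_+|H^{\mathsf T}\lambda|\,|H^{-1}\mathbf 1|$. The conclusion then holds for $t\le\sqrt s/(8|H^{-1}\mathbf 1|)$.

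### 6.3 Fragmentation

We construct small components and count them, in the spirit of the barrier method of Nazarov and Sodin (2009). In this subsection the hypotheses of Theorem 1(ii) hold and $d$ is large.

**Lemma 5.** *There are a radius $\omega\le1$ and a condition on $(u_i,\nabla u_i,W_i)_{i\le q}$ at a point, of probability $p_*\ge R^{-d/8}$, with the following property. Suppose that the condition holds at $x\in B(0,R-1)$ and that the bounds of Lemma 2 hold. Then $x$ is strictly feasible, and no point at distance $\omega$ from $x$ is feasible.*

*Proof. Case (A).* Let $A=Du(x)$, let $\bar A\in\mathbb R^d$ be the mean of its rows, and let $\tilde A=A-\mathbf 1\bar A^{\mathsf T}$. Then $u(x)$, $\bar A$ and $\tilde A$ are independent. We first show that, for some $\theta=\theta(\eta)\in(0,1)$,
$$|\tilde Av|_1\ge\theta q|v|\quad\text{for all }v\tag{5}$$
with probability at least $1/2$. This is a version of the theorem of Kashin (1977).

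For a fixed unit vector $v$, the vector $Z=Av$ is standard Gaussian. Its average entry is independent of $\tilde Av$ and lies in $[-\theta,\theta]$ with probability at least $1/2$. Hence
$$\mathbb P(|\tilde Av|_1\le2\theta q)\le2\,\mathbb P(|Z|_1\le3\theta q)\le\frac{2(6\theta q)^q}{q!\,(2\pi)^{q/2}}\le2(7\theta)^q .$$
A $\theta/3$-net of the sphere has at most $(9/\theta)^d$ points. Since $q\ge(1+\eta)d$, the union bound over the net tends to zero for small $\theta$. By (G1), with probability tending to 1 we also have $|\tilde Aw|_1\le3q|w|$ for all $w$. These two facts give (5).

Put $\omega=\theta\sqrt q/(4M)$. Our condition consists of (5), of $|\bar A|\le\theta/8$, and of $0<u_i(x)\le\theta\omega/8$ for all $i$. Its probability is at least
$$\tfrac12(c\theta)^d(c\theta\omega)^q\ge(c\theta^5/\log R)^d\ge R^{-d/8}.$$
Let $|v|=\omega$. The entries of $\tilde Av$ sum to zero, so their negative parts sum to at least $\theta q\omega/2$. By Taylor's theorem,
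$$|u(x+v)-\tilde Av|_1\le|u(x)|_1+q|\bar A|\omega+\tfrac12\sqrt qM\omega^2\le\tfrac38\theta q\omega .$$
So $u(x+v)$ has a negative entry.

*Case (B).* Let $q'=\min\{q,d\}$ and $n=d-q'+1$. Rotate $(u_1,\dots,u_{q'})$ into $(\bar u,\tilde u)$, where $\bar u=\sum_{i\le q'}u_i/\sqrt{q'}$ and $\tilde u$ has $q'-1$ coordinates. The new coordinates are again independent GPs with the same kernel. Put $\omega=d^{-8}$. Our condition has three parts:

1. $0<u_i(x)\le\omega^3$ for all $i\le q$, and $|\nabla\bar u(x)|\le\omega^3$.
2. All singular values of $D\tilde u(x)$ are at least $d^{-2}$.
3. $\nabla^2\bar u(x)+\bar u(x)I\preceq-I$ on $\ker D\tilde u(x)$.

The first part has probability at least $e^{-Cd\log d}$. The second is independent of it and has probability at least $1/2$. Indeed, with that probability every row is at least $1/(2d)$ away from the span of the others, and then all singular values are at least $1/(2d^{3/2})$.

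Given the values and gradients, the third part concerns a GOE matrix of size $n$. The symmetric set $\{\|W\|\le C\sqrt n\}$ has probability at least $1/2$. Translating it by $H=-(C\sqrt n+1)I$ multiplies its probability by at least $\exp(-\|H\|_F^2/4)\ge e^{-Cn^2}$. Altogether,
$$p_*\ge\exp(-Cd\log d-Cn^2)\ge R^{-d/8}$$
for suitable constants in (B).

Since $R\le e^d$, we have $M\le d^2$. Suppose that $|v|=\omega$ and that $x+v$ is feasible. Taylor's theorem gives $\bar u(x+v)\le d^2\omega^2$. All the $u_i(x+v)$ are nonnegative, so
$$|\tilde u(x+v)|\le\sum_{i\le q'}u_i(x+v)\le d^{5/2}\omega^2 .$$
Another application of Taylor's theorem gives $|D\tilde u(x)v|\le d^3\omega^2$. The component of $v$ orthogonal to $\ker D\tilde u(x)$ therefore has length at most $d^5\omega^2$.

By the third part of the condition and $\bar u(x)>0$, we obtain $v^{\mathsf T}\nabla^2\bar u(x)v\le-\omega^2+4d^7\omega^3$. Hence
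$$\bar u(x+v)\le\sqrt d\,\omega^3+\omega^4-\tfrac12\omega^2+2d^7\omega^3+d^2\omega^3<0,$$
which contradicts feasibility. ∎

*Proof of Theorem 1(ii).* Take a maximal $5\sqrt{\log d}$-separated subset of $B(0,R-1)$. Since $R\ge\log^2d$, it has at least $(R^{3/4}/10)^d$ points. Let $S$ count those at which the condition of Lemma 5 holds. Then $\mathbb ES\ge2R^{d/2}$.

After rescaling the diagonal entries of the $W_i$, the variables in that condition form a standard Gaussian vector. The cross-covariance between two of our points is block diagonal, with one block of size at most $d^2$ for each constraint. At distance $y$ its entries are at most $C(1+y)^4e^{-y^2/2}\le d^{-10}$ in absolute value. Its norm is therefore at most $\kappa=d^{-3}$.

By (G3) and $p_*\ge e^{-d^2/8}$, the condition holds at both points with probability at most $p_*^{2-2\kappa}\le e^{1/d}p_*^2$. Thus
$$\frac{\operatorname{Var}S}{(\mathbb ES)^2}\le\frac1{\mathbb ES}+e^{1/d}-1\longrightarrow0 .$$
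So $S\ge R^{d/2}$ with probability tending to 1. On the event of Lemma 2, the counted points lie in distinct components of $F_0$. ∎

### 6.4 General Kernels

From now on the kernel is any kernel from Assumption 1. Given $r$ and $c_0$, put $h_0=c_0(d\log d)^{-1/(2\alpha)}$. We call a point $x$ *regular* if the following hold.

- **(R1)** All singular values of $Du(x)$ lie in $[0.8\sqrt d,\,1.2\sqrt d]$.
- **(R2)** $\|Du(a)-Du(x)\|\le\sqrt d/100$ for all $a\in B(x,5r)$.
- **(R3)** $\|Du(a)-Du(a')\|\le1/100$ for all $a,a'\in B(x,5r)$ with $|a-a'|\le h_0$.

**Lemma 6.** *There are constants $r,c_0\in(0,1/8]$ such that, for $q\le d/100$, every fixed point is regular with probability at least $1-4e^{-d/200}$.*

*Proof.* Property (R1) follows from (G1). For $\tau\le1$, consider the process $\lambda^{\mathsf T}(Du(a)-Du(a'))v$, where $\lambda$ and $v$ are unit vectors, $a,a'\in B(x,1)$ and $|a-a'|\le\tau$.

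By (2), it satisfies the hypotheses of (G2) with $\bar\sigma=C\tau^\alpha$, $K=C$ and dimension at most $4d$. Its supremum is therefore at most $C\tau^\alpha\sqrt{d\log(2/\tau)}$, except with probability $e^{-d}$. Take $\tau=5r$ and $\tau=h_0$, with $r$ and $c_0$ small. ∎

Call $x$ *good* if it is regular and $|u(x)|\le r\sqrt d/8$. In the proof of Theorem 2(i) we may assume that $q\le r^2d/256$. By Lemma 6 and (G1), a fixed point is then good except with probability $5e^{-c_1d}$, where $c_1=r^2/512$.

**Lemma 7.** *Let $x\in B(0,R-2r)$ be good and let $t\le1$. There is a point $x^\circ\in F_t\cap B(x,r)$ to which every point of $F_t\cap B(x,4r)$ is joined by a path in $F_t$.*

*Proof.* We use the contraction argument of Graves (1950). Let $A=Du(x)$, so that $\|A^+\|\le2/\sqrt d$. By (R2), the map $a\mapsto u(a)-Aa$ is $\sqrt d/100$-Lipschitz on $B(x,5r)$.

Let $b\in B(x,4r)$ and $|\xi-u(b)|\le r\sqrt d/4$. The map
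$$w\mapsto w+A^+(\xi-u(b+w))$$
is $1/50$-Lipschitz on the ball of radius $r$ in the range of $A^+$, and it moves the origin by at most $r/2$. It therefore has a unique fixed point $w(b,\xi)$ in this ball. The fixed point depends continuously on $(b,\xi)$ and satisfies
$$u(b+w(b,\xi))=\xi,\qquad|w(b,\xi)|\le4|\xi-u(b)|/\sqrt d .$$

Since $|\mathbf 1-u(x)|\le r\sqrt d/4$, we may set $x^\circ=x+w(x,\mathbf 1)$. Then $x^\circ\in F_t$ and $B(x^\circ,r)\subseteq\mathcal A$.

Now let $a\in F_t\cap B(x,4r)$. For $\theta\in[0,1]$ put
$$b_\theta=(1-\theta)a+\theta x^\circ,\qquad\xi_\theta=(1-\theta)u(a)+\theta u(x^\circ).$$
The Lipschitz bound and $|a-x^\circ|\le5r$ give $|\xi_\theta-u(b_\theta)|\le\theta(1-\theta)r\sqrt d/10$. Hence $|w(b_\theta,\xi_\theta)|\le\theta(1-\theta)r$.

The path $b_\theta+w(b_\theta,\xi_\theta)$ thus runs from $a$ to $x^\circ$. It stays in the convex hull of $a$ and $B(x^\circ,r)$, which lies in $\mathcal A$. Along it, $g=(1-\theta)g(a)+\theta g(x^\circ)$, so all constraints are at least $t$. ∎

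The constrained optimum depends on $g$, so we cannot treat it as a fixed point. The next lemma lets us confine it to a short list of balls.

**Lemma 8.** *There is a constant $c_2>0$ with the following property. Let $q\le c_2d$, and let $y_1,\dots,y_K$ be fixed $r$-separated points with $K\ge e^{c_1d/4}$. With probability at least $1-2e^{-c_2d}$, some $y_j$ satisfies $u_i(y_j)>1$ for all $i$.*

*Proof.* Let $\kappa=\psi(r)<1$. Apply (G4) at level $-1$ to
$$Y_{ji}=-u_i(y_j),\qquad X_{ji}=\sqrt\kappa\,Z_i+\sqrt{1-\kappa}\,Z_{ji},$$
where all $Z_i$ and $Z_{ji}$ are independent and standard normal. It remains to bound the probability that no row of $X$ has all its entries below $-1$.

Given $Z=(Z_1,\dots,Z_q)$, the rows are independent. Each has all its entries below $-1$ with probability at least $\exp(-C_2(q+|Z|^2))$, for a constant $C_2\ge1$. Put $c_2=c_1/(56C_2)$. By (G1), $q+|Z|^2\le7c_2d$ except with probability $e^{-c_2d}$. When this bound holds, all rows fail with probability at most $\exp(-e^{c_1d/8})\le e^{-c_2d}$. ∎

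*Proof of Theorem 2(i).* Condition on $f$. Choose $y_1,y_2,\dots$ greedily, so that $y_j$ maximizes $f$ among the points of $\mathcal A$ at distance at least $r$ from all earlier ones. Stop after $K=\lceil e^{c_1d/4}\rceil$ points, or when no point is left.

We claim that some maximizer $a^*$ of $f$ over $F_t$ lies within $r$ of some $y_j$, outside the exceptional event of Lemma 8. This is clear if the construction stops early. Otherwise some $y_j$ belongs to $F_t$. If a maximizer is not within $r$ of an earlier point, then its value is at most $f(y_j)$, so $y_j$ is itself a maximizer.

Project $a_0$ and the $y_j$ onto $B(0,R-2r)$. Join the projection of $a_0$ to each of the other projections by a segment, and mark points along it at spacing at most $r$, including its ends. There are at most $K(2R/r+2)$ marked points, and they do not depend on $g$. If $R\le e^{c_1d/8}$, all of them are good except with probability $Ce^{-c_1d/2}$.

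For consecutive marked points $x$ and $y$ we have $y^\circ\in B(x,2r)$, so Lemma 7 joins $y^\circ$ to $x^\circ$. The same lemma connects $a_0$ and $a^*$ to the two ends of one such chain, because each lies within $3r$ of the corresponding marked point.

By (1), the failure probability is at most $e^{2q}(Ce^{-c_1d/2}+2e^{-c_2d})$. This is at most $e^{-cd}$ when $1\le q\le cd$ and $c$ is small. ∎

*Proof of Theorem 2(ii).* Let $p_0>0$ be the minimum of $\mathbb P(u_1(a)\le-1,\ u_1(a_0)\ge1)$ over the shell $1\le|a-a_0|\le3$. It depends only on $\psi$.

Fix $a$ in the shell. Under $\mathbb P_t$, the events $u_i(a)\le-1$ are independent and have probability at least $p_0$. By Chernoff's bound, $u(a)$ is at distance at least $\sqrt{p_0q/2}$ from the nonnegative orthant, except with probability $e^{-p_0q/8}$.

By (G2) with $y=3q$ and by (1), the map $u$ is $C_3\sqrt q$-Lipschitz on $B(a_0,3)$, except with $\mathbb P_t$-probability $e^{-q}$. A net of the shell with spacing $\sqrt{p_0}/(2C_3)$ has at most $e^{Cd}$ points. For $q\ge Cd$, a union bound shows that the whole shell is infeasible with the stated probability.

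The domain contains a point at distance 1 from $a_0$, so $g_i(a_0)<L$ for some $i$. If $S\subseteq B(a_0,1)$, then $g_i<2L$ on $S$, and every point of $\mathcal R_\epsilon(S)$ is within distance 3 of $a_0$. Points added by $\mathcal R_\epsilon$ are feasible, so they lie in $B(a_0,1)$. Induction completes the proof. ∎

### 6.5 The Algorithm

Assume the hypotheses of Theorem 3. With $C_0$ large and then $c$ small, we have $q\le d/100$ and $10/\sqrt d\le\rho\le r$.

**Lemma 9.** *Fix $y\in B(0,R-2\rho)$. With $\mathbb P_t$-probability at least $1-e^{-\ell}$, $\mathrm{Track}(y)$ evaluates only feasible points and returns a point within $\rho$ of $y$.*

*Proof.* Consider three events:

- The starting points of all legs are regular.
- $|u|\le\rho\sqrt d/10$ on the segment from $a_0$ to $y$.
- Every call of $\hat g$ has Euclidean error at most $h/200$.

Each fails with $\mathbb P_t$-probability at most $e^{-\ell}/3$. For the first, use Lemma 6, (1) and $R\le e^\ell$. For the second, apply (G2) to $\lambda\cdot u$ on each leg, with failure probability $e^{-2q-2\ell-C}$, and use (1). For the third, apply (G1) to each of the at most $CRd/t\le Ce^\ell$ calls. Assume that all three events hold.

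Consider a leg from $x$ to $x'$. We show that if its initial point $b_0$ satisfies
$$|b_0-x|\le\rho,\qquad|g(b_0)-g(a_0)|\le t/2,\tag{6}$$
then the leg is safe, and its final point satisfies (6) with $x'$ in place of $x$. Since (6) holds on the first leg, this proves the lemma.

*The Jacobian.* The probes $b_0+he_j$ lie within $2\rho$ of $x$, and hence in $\mathcal A$. They change $g$ by at most $1.21\sqrt d\,h\le t/2$, so they are feasible. By (R3) and the error bound, each column of $\hat A-Du(b_0)$ has length at most $1/50$. Together with (R1) and (R2), this shows that $\hat A$ has full row rank and that
$$\|\hat A-Du(a)\|\le\sqrt d/25\ \text{ on }B(x,5r),\qquad\|\hat A^+\|\le2/\sqrt d.\tag{7}$$

*The steps.* Let $b_j$ be the iterates and put $x_j=x+(j/J)(x'-x)$. We prove by induction that
$$|g(b_j)-g(a_0)|\le t/2,\qquad|b_j-x_j|\le2\rho .$$
These bounds imply that $b_j$ lies in $\mathcal A$ and is feasible. Suppose that they hold for $j-1$. Since $|v|\le2r/J$,
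$$|b_j-b_{j-1}|\le\frac{t}{4d}+\frac2{\sqrt d}\Big(\frac t2+\frac t{100}\Big)\le\frac{2t}{\sqrt d}\le r .$$
Both points therefore lie in $B(x,4r)$. We have $\hat A(b_j-b_{j-1})=\bar g-\hat g(b_{j-1})$, so (7) gives
$$|g(b_j)-g(a_0)|\le\frac t{100}+\frac{\sqrt d}{25}\cdot\frac{2t}{\sqrt d}\le\frac t2 .$$

For the position, let $\Pi=I-\hat A^+\hat A$. Since $\Pi\hat A^+=0$, the update rule gives
$$\Pi(b_j-x_j)=(1-j/J)\,\Pi(b_0-x).$$
Next, $|g(b_j)-g(x_j)|\le t/2+|u(a_0)|+|u(x_j)|\le\rho\sqrt d/4$. By (7),
$$|(I-\Pi)(b_j-x_j)|\le\frac2{\sqrt d}\,|\hat A(b_j-x_j)|\le\frac\rho2+\frac2{25}|b_j-x_j| .$$
Adding the two components yields $|b_j-x_j|\le\frac{25}{23}(\frac32-\frac jJ)\rho$. This is at most $2\rho$ for every $j$, and at most $\rho$ for $j=J$. ∎

*Proof of Theorem 3.* Each round makes at most $CRd/t$ calls of $\hat g$. This gives the bound on the cost.

*Safety.* Draw the noise of all constraint measurements in advance, separately for each round. Let $\Omega$ consist of this noise and of $g$. Under $\mathbb P_t$, the objective $f$ is independent of $\Omega$. Given $\Omega$, the routine Track in round $n$ is a deterministic map $T_n:\mathcal Y\to\mathcal A$.

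Conditionally on $\Omega$, the algorithm is therefore an ordinary adaptive design for $f$. Given $\Omega$ and the earlier rounds, $f$ follows the usual GP posterior, and $\tilde f_n$ is an independent draw from the same law. It follows that $(\tilde f_n,\Omega)$ has the same distribution as $(f,\Omega)$. In particular, $\tilde f_n$ is independent of $\Omega$.

Lemma 9 thus applies conditionally on $\tilde f_n$. A union bound over the rounds gives a failure probability of at most $Ne^{-\ell}\le\delta$.

*Optimality.* Lemma 9 also gives
$$\mathbb E\big[\,|a_n-y_n|\ \big|\ \tilde f_n\big]\le\rho+2Re^{-\ell}\le2\rho .$$
Every point of $\mathcal A$ is within $3\rho$ of $\mathcal Y$, so
$$\mathbb E\max_{\mathcal A}f=\mathbb E\max_{\mathcal A}\tilde f_n\le\mathbb E\tilde f_n(a_n)+5\rho\,\mathbb EL_f.\tag{8}$$

The rest of the argument follows Russo and Van Roy (2014). Condition on $\Omega$ and the earlier rounds. Then $a_n$ is independent of $f$, so $\mathbb Ef(a_n)=\mathbb E\mu_{n-1}(a_n)$. Let
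$$Z_n=\max_{a\in T_n(\mathcal Y)}\frac{|\tilde f_n(a)-\mu_{n-1}(a)|}{\sigma_{n-1}(a)},$$
with $0/0=0$. A standard normal variable $Z$ has $\mathbb Ee^{Z^2/4}=\sqrt2$. By Jensen's inequality,
$$\mathbb EZ_n^2\le4\log(2|\mathcal Y|)\le4d\log(dR).$$
The Cauchy–Schwarz inequality and (4) now give
$$\sum_{n=1}^N\mathbb E[\tilde f_n(a_n)-f(a_n)]\le\sum_{n=1}^N\mathbb E[Z_n\sigma_{n-1}(a_n)]\le\sqrt{NC_1\gamma_N\,d\log(dR)} .$$
Divide by $N$ and combine with (8). ∎
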